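\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\hS}{\widehat{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A one-column proof of the minimax lower bound\\
for covariance estimation with missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Missing entries make a covariance matrix harder to estimate. Lounici and
Pacreau stated that, with $n$ samples whose entries are observed with
probability $\delta$, the relative error in operator norm is at least of order
$\sqrt{r/(\delta^2n)}$ over matrices of effective rank at most $r$. Their
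argument packs a Grassmann manifold and bounds divergences between masked
Gaussian laws. We give a one-page proof that needs no packing, divergence,
determinant or matrix inverse. We hide $r-1$ signs in a single column of the
covariance matrix and show that guessing each one amounts to guessing the sign
of a Gaussian mean. The proof has explicit constants and does not require the
dimension to exceed $n$. It covers the original statement except in two
degenerate cases, where we show that the statement is false. It also yields the
lower bounds for heterogeneous missingness and cell-wise contamination.
\end{abstract}

\section{Introduction}

Data tables often have gaps, and these are especially costly when the goal is
to learn how features vary together. If each cell is recorded with probability
$\delta$, a given feature appears in about $\delta n$ of the $n$ samples, but a
given pair of features appears in only about $\delta^2n$ of them. One therefore
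expects $\delta^2n$ to act as the sample size for covariance estimation.

For matrices of small effective rank, this question was studied by Lounici
\cite{Lou}, who analysed a debiased sample covariance. His upper bound was
sharpened in \cite{KZ}, and Abdalla \cite{Abd} removed the remaining logarithms
with a different estimator. Bandable and sparse matrices are treated in
\cite{CZha}. At effective rank $r$, the resulting relative error in operator
norm is of order $\sqrt{r/(\delta^2n)}$.

A matching lower bound was given in \cite[Theorem 2]{Lou} when $n$ is at least
of order $r^2/\delta^2$. The main theorem of Lounici and Pacreau
\cite[Theorem 1]{LP}, on which their claim of near minimax accuracy rests,
trades this condition for a condition on the dimension. Its proof combines the
metric entropy of the Grassmann manifold, eigenvalue interlacing for principal
submatrices, Kullback--Leibler computations and a Fano-type inequality.

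\textbf{Contributions.} We give an elementary proof of that theorem. The only
statistical fact it needs is the error probability of the best test between
$\N(w,I)$ and $\N(-w,I)$. We also determine the range of parameters in which
the theorem holds, and we derive the other two lower bounds of \cite{LP}, their
Theorems 2(ii) and 3, in the corresponding range. No result of the papers cited
above is used in our proofs. We do not revisit the upper bounds of \cite{LP}.

\section{Observation setting}

Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\R^p$ with law $\N(0,\Sigma)$, and
write $X_i^{(j)}$ for the $j$th entry of $X_i$. Gaussian data are also used in
the proof in \cite{LP}. A lower bound for them holds for every larger family of
laws, in particular for sub-Gaussian ones.

\paragraph{Missing values.} The masks $d_{i,j}$ are i.i.d.\ Bernoulli variables
with mean $\delta\in(0,1]$, independent of the $X_i$, and the data are
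\begin{equation}\label{eq:mv}
Y_i^{(j)}=d_{i,j}X_i^{(j)},\qquad i\in[n],\ j\in[p].
\end{equation}
An estimator $\hS$ is any measurable function of the data with values in
$\R^{p\times p}$. In this model it may use the masks as well.

\paragraph{Cell-wise contamination.} A masked cell may instead be filled with
noise:
\begin{equation}\label{eq:cont}
Y_i^{(j)}=d_{i,j}X_i^{(j)}+(1-d_{i,j})e_{i,j}\xi_i^{(j)}.
\end{equation}
Here the $e_{i,j}$ are i.i.d.\ Bernoulli variables with mean
$\varepsilon\in[0,1]$, the vectors $\xi_i$ are i.i.d.\ with an arbitrary law
$Q$, and $X,d,e,\xi$ are independent. Only $Y$ is observed.

\paragraph{Notations.} We write $\norm{\cdot}$ for the operator norm,
$\norm{\cdot}_2$ for the Euclidean norm and $\Phi$ for the standard normal
distribution function. The symbols $\wedge$ and $\vee$ stand for minimum and
maximum, and $[n]=\{1,\dots,n\}$.

\section{Covariance estimation with missing values}

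The effective rank of a nonzero covariance matrix is
$\bm r(\Sigma)=\operatorname{tr}(\Sigma)/\norm{\Sigma}\ge1$. Let
$\mathcal C_r$ be the set of nonzero $p\times p$ covariance matrices with
$\bm r(\Sigma)\le r$, and put
\begin{equation}\label{eq:rho}
\rho=1\wedge\sqrt{\frac{r}{\delta^2n}}.
\end{equation}

\paragraph{Minimax lower bound.} Our main statement places no condition on $n$
or $\delta$.

\begin{theorem}\label{th:main}
Let $n\ge1$ and $2\le r\le p$ be integers and let $\delta\in(0,1]$. For every
estimator $\hS$ in model \eqref{eq:mv}, there is a matrix
$\Sigma\in\mathcal C_r$, with $1\le\norm{\Sigma}\le3/2$ and
$\bm r(\Sigma)\ge2r/3$, such that
\[
\PP_\Sigma\Bigl(\|\hS-\Sigma\|\ge\frac{\rho}{12}\norm{\Sigma}\Bigr)\ge\frac17 .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Take $r-1$ independent standard features, and one more feature whose covariance
with each of them is $\pm a$. Given the masks and the observed part of the
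first $r-1$ features, the last feature is Gaussian and the signs affect only
its mean. The $j$th sign matters only in samples where features $j$ and $r$ are
both present, so it cannot be guessed reliably if $a^2\delta^2n\le1/4$. A
constant fraction of wrong signs produces an error of order $a\sqrt r$ in one
column, hence in operator norm. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The form stated in \cite{LP} follows by choosing $r$.

\begin{corollary}\label{cor:LP}
Let $2\le\overline r\le p$ be an integer and suppose that $\delta^2n\ge\kappa$,
where $\kappa\in(0,1]$. Then, with $C=\sqrt\kappa/17$ and $\beta=1/7$,
\begin{equation}\label{eq:LP}
\inf_{\hS}\sup_{\Sigma\in\mathcal C_{\overline r}}
\PP_\Sigma\left(\|\hS-\Sigma\|\ge
C\,\frac{\norm{\Sigma}}{\delta}\sqrt{\frac{\bm r(\Sigma)}{n}}\right)\ge\beta .
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with
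$r=\overline r\wedge\lfloor2\delta^2n/\kappa\rfloor\ge2$. Then
$\rho^2\ge\kappa r/(2\delta^2n)\ge\kappa\,\bm r(\Sigma)/(2\delta^2n)$, and
$12\sqrt2<17$.
\end{proof}

Theorem 1 of \cite{LP} asserts \eqref{eq:LP}, with absolute constants, for all
$\delta\in(0,1]$ and $\overline r\ge1$ whenever $p\ge n\vee2\overline r$.
Corollary~\ref{cor:LP} needs only $p\ge\overline r$, but it excludes
$\delta^2n\to0$ and $\overline r=1$. Both exclusions are forced.

\begin{proposition}\label{prop:range}
\begin{enumerate}
\item[(i)] If $\delta^2n<C^2$, the left side of \eqref{eq:LP} is zero, whatever
the law of the data.
\item[(ii)] If $\overline r=1$, $p=n$ and $\delta=n^{-1/4}$, then for Gaussian
data and every fixed $C>0$ the left side of \eqref{eq:LP} tends to zero as
$n\to\infty$.
\item[(iii)] If the supremum is taken over all centred laws with covariance in
$\mathcal C_{\overline r}$, then Corollary~\ref{cor:LP} also holds for
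$\overline r=1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:range}. Part (iii) is included because the
statement in \cite{LP} leaves the law unspecified. It uses heavy tails and says
nothing about the sharpness of sub-Gaussian upper bounds.

\paragraph{Relation to earlier proofs.} The lower bounds of \cite{Lou,LP}
construct an exponentially large separated family and control Kullback--Leibler
divergences within it. Packings are also used in the related bounds for
principal components with missing data \cite{ZWS} and for covariance estimation
with complete data \cite[Proposition 13]{MVS}. Our proof removes both steps.
The squared norm of a column is a sum over its entries, so no separated family
is needed. The conditional variances do not depend on the hypothesis, so we
only ever compare two shifts of the same Gaussian law. Membership in
$\mathcal C_r$ is also immediate for our matrices. By contrast, the test
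matrices $I_p+\gamma P$ of \cite{LP}, where $P$ is a projector of rank $r$,
have effective rank $(p+\gamma r)/(1+\gamma)>r$.

The individual ingredients are known, and our contribution is to combine them
for this theorem. Counting wrong signs is Assouad's method \cite{Ass}, which
was applied to covariance matrices in \cite{CZZ}. Perturbations confined to one
row and column appear in \cite{CZho}, for complete data and the matrix $\ell_1$
norm. Perturbing an $r\times r$ identity block off the diagonal, so as to gain
the factor $\delta^2$, is the idea of \cite{Lou}. The fact that missing
covariates add the same variance under coefficients of equal magnitude is used
for regression in \cite{WWBS}. The passage from an expected loss to a
probability is standard; see \cite[Theorem 8]{MVS} for a general version.

\paragraph{Heterogeneous missingness.} Suppose now that the masks are
independent with $\E d_{i,j}=\delta_j\in(0,1]$. Let $\delta_{\min}$ and
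$\delta_{\max}$ be the smallest and largest of these rates.

\begin{theorem}\label{th:het}
In this model, Theorem~\ref{th:main} and Corollary~\ref{cor:LP} hold for every
$\delta\in(0,1]$ such that $\delta^2\ge\delta_{\min}\delta_{\max}$.
\end{theorem}

The choice $\delta=\delta_{\max}$ gives the bound of \cite[Theorem 2(ii)]{LP}.
The choice $\delta^2=\delta_{\min}\delta_{\max}$ improves on it when the rates
are unequal. See Appendix~\ref{app:het} for the proof.

\section{Covariance estimation with cell-wise contamination}

\paragraph{Minimax lower bound.} Contamination adds a term that does not
decrease with $n$.

\begin{theorem}\label{th:cont}
Consider model \eqref{eq:cont}.
\begin{enumerate}
\item[(i)] Under the assumptions and with the constants of
Corollary~\ref{cor:LP},
\[
\inf_{\hS}\sup_{\Sigma\in\mathcal C_{\overline r}}\sup_Q
\PP_{\Sigma,Q}\left(\|\hS-\Sigma\|\ge
C\,\frac{\norm{\Sigma}}{\delta}\sqrt{\frac{\bm r(\Sigma)}{n}}
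\ \vee\ \frac{\varepsilon(1-\delta)}{\delta}\right)\ge\beta .
\]
\item[(ii)] Let $2\le r\le p$ and $\eta=1\wedge(\varepsilon(1-\delta)/\delta)$.
For all $n\ge1$ and $\delta\in(0,1]$,
\[
\inf_{\hS}\sup_{\Sigma\in\mathcal C_r}\sup_Q
\PP_{\Sigma,Q}\Bigl(\|\hS-\Sigma\|\ge
\frac{\rho\vee\eta}{12}\norm{\Sigma}\Bigr)\ge\frac17 .
\]
\end{enumerate}
\end{theorem}

Part (i) is the bound of \cite[Theorem 3]{LP}. Its second term does not scale
with $\Sigma$, so it follows from the case of missing values by rescaling. Part
(ii) is the scale-invariant version. As in \cite{LP}, its contamination term
comes from the two-point argument of Chen, Gao and Ren \cite{CGR}. Both parts
are proved in Appendix~\ref{app:cont}.

\section{Conclusion}

The rate $1\wedge\sqrt{r/(\delta^2n)}$ is already forced by the covariances of
one feature with $r-1$ others, even when the rest of the matrix is known. The
factor $\delta^2$ is the probability of seeing two given features together, and
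the factor $r$ counts the entries of the column. For unequal observation rates
and for contamination we have proved lower bounds only, and we do not claim
that they are sharp.

\begin{thebibliography}{99}

\bibitem{Abd} P.~Abdalla. Covariance estimation under missing observations and
$L_4$--$L_2$ moment equivalence. \emph{Electron. J. Stat.}, 18:2665--2686,
2024.

\bibitem{Ass} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad.
Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem{CZha} T.~T. Cai and A.~Zhang. Minimax rate-optimal estimation of
high-dimensional covariance matrices with incomplete data. arXiv:1605.04358,
2016.

\bibitem{CZZ} T.~T. Cai, C.-H. Zhang and H.~H. Zhou. Optimal rates of
convergence for covariance matrix estimation. \emph{Ann. Statist.},
38:2118--2144, 2010.

\bibitem{CZho} T.~T. Cai and H.~H. Zhou. Minimax estimation of large covariance
matrices under $\ell_1$-norm (with discussion). \emph{Statist. Sinica},
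22:1319--1378, 2012.

\bibitem{CGR} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix
estimation under Huber's contamination model. \emph{Ann. Statist.},
46:1932--1960, 2018.

\bibitem{KZ} Y.~Klochkov and N.~Zhivotovskiy. Uniform Hanson--Wright type
concentration inequalities for unbounded entries via the entropy method.
\emph{Electron. J. Probab.}, 25, 2020.

\bibitem{Lou} K.~Lounici. High-dimensional covariance matrix estimation with
missing observations. \emph{Bernoulli}, 20:1029--1058, 2014.

\bibitem{LP} K.~Lounici and G.~Pacreau. Robust covariance estimation with
missing values and cell-wise contamination. In \emph{NeurIPS}, 2023.
arXiv:2306.00752.

\bibitem{MVS} T.~Ma, K.~A. Verchand and R.~J. Samworth. High-probability
minimax lower bounds. arXiv:2406.13447, 2024.

\bibitem{WWBS} Y.~Wang, J.~Wang, S.~Balakrishnan and A.~Singh. Rate optimal
estimation and confidence intervals for high-dimensional regression with
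missing covariates. arXiv:1702.02686, 2017.

\bibitem{ZWS} Z.~Zhu, T.~Wang and R.~J. Samworth. High-dimensional principal
component analysis with heterogeneous missingness. arXiv:1906.12125, 2019.

\end{thebibliography}

\appendix

\bigskip\noindent
Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{th:main}.
Appendix~\ref{app:other} treats the extensions and the degenerate cases.

\section{Proof of the main lower bound}\label{app:main}

\subsection{Hypothesis construction}

Put $m=r-1$ and $a=\rho/(2\sqrt r)$. By \eqref{eq:rho},
\[
a^2m\le\tfrac14\qquad\text{and}\qquad a^2\delta^2n\le\tfrac14 .
\]
Draw $v$ uniformly from $\{-1,1\}^m$. Let the variables $Z_i$ and $X_i^{(k)}$,
for $i\in[n]$ and $k\in[m]$, be standard normal. Take all of these, $v$ and the
masks to be independent. Set
\[
X_i^{(r)}=a\sum_{k=1}^m v_kX_i^{(k)}+\sqrt{1-a^2m}\;Z_i,
\qquad X_i^{(k)}=0\quad\text{for }k>r.
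\]
Given $v$, the $X_i$ are i.i.d.\ with law $\N(0,\Sigma_v)$, where $\Sigma_v$ is
the block
\[
\begin{pmatrix}I_m&av\\ av^\top&1\end{pmatrix}
\]
padded with zeros. Its trace is $r$ and its norm is $1+a\sqrt m\in[1,3/2]$.
Hence $2r/3\le\bm r(\Sigma_v)\le r$.

\subsection{Guessing one sign}

Fix $j\in[m]$. We show that any guess $\widehat v_j\in\{-1,1\}$ computed from
the data and the masks satisfies
\begin{equation}\label{eq:sign}
\PP(\widehat v_j\ne v_j)\ge\tfrac14 .
\end{equation}

Condition on the masks, on all $Y_i^{(k)}$ with $k\le m$, and on the signs
$v_k$ with $k\ne j$. The sign $v_j$ is independent of these and remains
uniform. The only data not yet fixed are the $Y_i^{(r)}$ with $d_{i,r}=1$,
namely
\[
Y_i^{(r)}=a\sum_{k=1}^m v_kY_i^{(k)}
+\Bigl[a\sum_{k=1}^m(1-d_{i,k})v_kX_i^{(k)}+\sqrt{1-a^2m}\;Z_i\Bigr].
\]
The brackets involve only Gaussian variables on which we have not conditioned.
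For either value of $v_j$, they are therefore independent centred Gaussians
with variances
\[
\sigma_i^2=1-a^2\sum_{k=1}^m d_{i,k}\ge\tfrac34 .
\]
Subtract the known terms $av_kY_i^{(k)}$, $k\ne j$, and divide by the known
number $\sigma_i$. This invertible change turns the remaining data into a
vector
\[
T\sim\N(v_jw,I),\qquad\text{where }
w=\bigl(aY_i^{(j)}/\sigma_i\bigr)_{i:\,d_{i,r}=1}\text{ is known.}
\]
The density of $\N(w,I)$ exceeds that of $\N(-w,I)$ exactly where
$\langle w,t\rangle>0$. So the best guess of $v_j$ is the sign of
$\langle w,T\rangle$, and it is wrong with probability
\[
\Phi(-\norm{w}_2)\ge\frac12-\frac{\norm{w}_2}{\sqrt{2\pi}} .
\]
If $w$ is zero or has no entries, the error probability is $1/2$ and the bound
still holds. We now remove the conditioning. Since
\begin{equation}\label{eq:snr}
\E\norm{w}_2^2\le\frac43a^2\sum_{i=1}^n
\E\bigl[d_{i,r}\,d_{i,j}\,(X_i^{(j)})^2\bigr]
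\le\frac43a^2\delta^2n\le\frac13 ,
\end{equation}
we get $\PP(\widehat v_j\ne v_j)\ge1/2-1/\sqrt{6\pi}>1/4$. This proves
\eqref{eq:sign}.

\subsection{From signs to the operator norm}

Given an estimator $\hS$, let $\widehat v_j$ be the sign of $\hS_{jr}$, with
the sign of zero taken to be $1$. Let $H$ be the number of $j\in[m]$ with
$\widehat v_j\ne v_j$. By \eqref{eq:sign} and $H\le m$,
\[
\frac m4\le\E H\le\frac m8+\frac{7m}8\,\PP\Bigl(H\ge\frac m8\Bigr),
\]
so $\PP(H\ge m/8)\ge1/7$. This probability is an average over $v$, so the same
bound holds under $\PP_{\Sigma_v}$ for some fixed $v$.

The operator norm of a matrix is at least the Euclidean norm of its $r$th
column, and each wrong sign costs at least $a$ in that column. On the event
$H\ge m/8$, since $m\ge r/2$,
\[
\|\hS-\Sigma_v\|\ge\Bigl(\sum_{j=1}^m(\hS_{jr}-av_j)^2\Bigr)^{1/2}
\ge a\sqrt H\ge\frac{a\sqrt r}4=\frac\rho8\ge\frac\rho{12}\norm{\Sigma_v}.
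\]
This proves Theorem~\ref{th:main}. \qed

\section{Proofs of the remaining results}\label{app:other}

\subsection{The heterogeneous case (Theorem \ref{th:het})}\label{app:het}

Relabel the features so that $\delta_r=\delta_{\min}$. In
Appendix~\ref{app:main}, the law of the masks is used only in \eqref{eq:snr}.
That bound still holds, because
$\E[d_{i,r}d_{i,j}]=\delta_{\min}\delta_j\le\delta^2$. The corollary follows
as before. \qed

\subsection{The contaminated case (Theorem \ref{th:cont})}\label{app:cont}

When $Q$ is the point mass at zero, model \eqref{eq:cont} reduces to model
\eqref{eq:mv}.

(i) Take this $Q$ and a number $\lambda>0$. Apply the proof of
Corollary~\ref{cor:LP} to the estimator
$Y\mapsto\lambda^{-1}\hS(\sqrt\lambda\,Y)$, and multiply the resulting matrix
by $\lambda$. We obtain $\Sigma\in\mathcal C_{\overline r}$ with
$\norm{\Sigma}\ge\lambda$ for which the event in \eqref{eq:LP} has probability
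at least $\beta$. It remains to choose $\lambda$ so that
$C\lambda/\sqrt n\ge\varepsilon(1-\delta)$.

(ii) If $\rho\ge\eta$, use the same $Q$ and Theorem~\ref{th:main}. Otherwise
$\varepsilon'=\varepsilon(1-\delta)$ is positive. Let $s=1+\eta$ and let
$\varphi_s$ be the density of $\N(0,s^2)$. Since $s\varphi_s\ge\varphi_1$ and
$\delta+\varepsilon'\ge\delta s$, the function
\[
q=\bigl((\delta+\varepsilon')\varphi_s-\delta\varphi_1\bigr)/\varepsilon'
\]
is a probability density. Let $X_i$ and $\xi_i$ vanish outside the first
coordinate. Give their first coordinates the densities $(\varphi_1,q)$ under
one hypothesis and $(\varphi_s,\varphi_s)$ under the other. Since
$\delta\varphi_1+\varepsilon'q=(\delta+\varepsilon')\varphi_s$, the data have
the same law under both.

The two covariance matrices have rank one and norms $1$ and $s^2$. Their
distance is $s^2-1\ge\frac\eta2(1+s^2)$, because $\eta\le1$. By the triangle
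inequality, every value of $\hS$ has relative error at least $\eta/2$ for one
of them. Hence, for one of them, this happens with probability at least $1/2$.
\qed

\subsection{The degenerate cases (Proposition \ref{prop:range})}
\label{app:range}

(i) The estimator $\hS=0$ has error $\norm{\Sigma}$. Since $\bm r(\Sigma)\ge1$,
this is strictly below the threshold in \eqref{eq:LP}.

(ii) A matrix in $\mathcal C_1$ has the form $\Sigma=uu^\top$ with $u\ne0$, so
$X_i=g_iu$ with $g_i$ standard normal. Let $j$ be the first feature with a
nonzero observation. For each $k$, put $b_k=Y_i^{(k)}/Y_i^{(j)}$ if both
entries are nonzero for some $i$ (take the first such $i$), and put $b_k=0$
otherwise. Define
\[
\hS=\frac1{\delta n}\sum_{i=1}^n(Y_i^{(j)})^2\;bb^\top ,
\]
with $\hS=0$ if all the data vanish.

Outside an event of probability at most
$p^2(1-\delta^2)^n\le n^2e^{-\sqrt n}$, every pair of features is observed
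together in some sample. Then, almost surely, $j$ is the first index $j_0$ with
$u_{j_0}\ne0$, and $b=u/u_{j_0}$. Thus $\hS=W\Sigma$, where
$W=(\delta n)^{-1}\sum_id_{i,j_0}g_i^2$. The variable $W$ has mean $1$ and
variance at most $3/(\delta n)$. By Chebyshev's inequality, the probability in
\eqref{eq:LP} is at most $n^2e^{-\sqrt n}+3\delta/C^2$. This tends to zero
uniformly in $u$.

(iii) Let $X_i=(\sqrt\lambda\,\zeta_i,0,\dots,0)$ with $\lambda\in\{1,3\}$,
where $\zeta_i$ equals each of $\pm\sqrt{2n}$ with probability $1/(4n)$ and is
zero otherwise. The two covariance matrices have rank one, norms $1$ and $3$,
and distance $2$. With probability at least $1/2$ all the $\zeta_i$ vanish, and
then $\hS$ does not depend on $\lambda$. Every value of $\hS$ has relative
error at least $1/2$ for one of the two matrices. So for one of them,
$\|\hS-\Sigma\|\ge\norm{\Sigma}/2$ with probability at least $1/4$. This gives
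\eqref{eq:LP}, since $C/(\delta\sqrt n)\le1/17$. \qed

\end{document}
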